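\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\umax}{u_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\gmax}{\overline{\gamma}}
\newcommand{\gmin}{\underline{\gamma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bt}{\boldsymbol{t}}
\DeclareMathOperator{\re}{Re}

\title{Open qubit identification without frequency bounds:\\ the minimal number of ideal-pulse experiments}
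\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Aloui, Beschastnyi and Sacchelli recover the four parameters of an open qubit from four ideal-pulse experiments, provided that the parameters lie in a known bounded box. We determine the exact cost of dropping the upper bounds on the two Hamiltonian parameters, the qubit frequency and the control strength, while the decoherence rates stay between known positive bounds. Among all non-adaptive protocols made of instantaneous pulses and free evolutions, the minimal number of experiments is five when one upper bound is dropped, and six when both are. The lower bounds hold for sequences of any length, and one explicit family of protocols attains them. We then show that the obstruction is due to the ideal pulses. If only the qubit frequency is unbounded, four experiments with shaped controls of arbitrarily small amplitude identify all the parameters.
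\end{abstract}

\section{Introduction}

A qubit has to be calibrated before it can be controlled, and every distinct pulse sequence used in a calibration adds to its cost. In the standard Markovian model there are four unknowns: the relaxation rate $\gamma_1$, the dephasing rate $\gamma_2$, the frequency $\omega$ and the control strength $\kappa$. They can be fitted to long measurement records \cite{Cole}, and the measurement times can be optimized for local precision \cite{Shnaiderov}. Aloui, Beschastnyi and Sacchelli \cite{ABS} showed that four probabilities are enough. They design their protocol for instantaneous pulses, invert it explicitly, and treat the finite amplitude as a perturbation. Their durations are tuned to a priori upper bounds on $\kappa$ and $\omega$, which prevent aliasing. To relax this constraint they suggest further experiments with incommensurate durations, and more generally the use of embeddings in place of diffeomorphisms. This raises the question of how many further experiments are needed.

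The best general answer that we know is Sontag's theorem \cite{Sontag}, recently carried over to analytic inverse problems in \cite{Alberti}. For an analytic model with $r$ parameters, $2r+1$ generic experiments separate all distinguishable pairs, and $r+1$ separate one given parameter from the others. Here this gives nine experiments for global identification. The count $2r+1$ is optimal for specially constructed systems \cite{Sontag}, but this implies no lower bound for the qubit. Irregular sampling is a known remedy for aliasing in open quantum systems \cite{Parvaiz}, and Cuyt and Lee \cite{CuytLee} resolve aliased undamped cosines with three sampling steps, one being the sum of the other two. Lower bounds exceeding the number of parameters are known in state tomography, where they come from the topology of the set of admissible states \cite{HMW}. That source of obstruction is absent here, since our parameter set is convex.

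In the present work we obtain two results, both for non-adaptive protocols and for decoherence rates confined between known positive bounds. First, we prove that the minimal number of ideal-pulse experiments is $4+d$, where $d\in\{0,1,2\}$ counts the parameters among $\kappa,\omega$ that have no upper bound. Thus the count of \cite{ABS} cannot survive the removal of either bound, while the generic count of nine can be lowered to six and no further. The main case is $d=2$. The lower bound combines recurrence, analyticity and a symmetry of the Bloch equations. The construction must cope with the fact that every fixed pulse acts trivially for infinitely many values of $\kappa$.

Second, we show that bounded controls can do strictly better than ideal pulses. If $\kappa$ is bounded, a free relaxation and three truncated exponential pulses identify the qubit for all $\omega\in(0,\infty)$, under any amplitude constraint. Ideal pulses need five experiments for the same task.

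Section~\ref{S:setting} describes the model and states the results. The lower bounds are proved in Section~\ref{S:lower} and the matching protocol is built in Section~\ref{S:upper}. Section~\ref{S:bounded} deals with pulses of finite amplitude.

\section{Setting}\label{S:setting}

\subsection{Dynamics and a priori information}

We use the model of \cite{ABS}. Let $\theta=(\gamma_1,\kappa,\gamma_2,\omega)$ and $\Gamma=\gamma_1/2+2\gamma_2$. Under a real control $u$, the Bloch vector $v=(x,y,z)$ satisfies
\begin{equation}\label{E:dynamics}
\dot x=-\Gamma x-\omega y,\qquad
\dot y=\omega x-\Gamma y-\kappa u z,\qquad
\dot z=\kappa u y+\gamma_1(1-z).
\end{equation}
Every experiment starts from the excited state $\vin=(0,0,-1)$. It ends with a projective measurement, whose excited outcome has probability $p=(1-z)/2$. In the proofs we often use $z$ in place of $p$.

\begin{assumption}\label{A:box}
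The parameter $\theta$ belongs to
$$
\Theta=(\gmin_1,\gmax_1)\times I_\kappa\times(\gmin_2,\gmax_2)\times I_\omega,
$$
where $0<\gmin_i<\gmax_i<\infty$ and $I_\kappa,I_\omega$ are nonempty open subintervals of $(0,\infty)$. We denote by $d\in\{0,1,2\}$ the number of unbounded intervals among $I_\kappa$ and $I_\omega$.
\end{assumption}

The boxes considered in \cite{ABS} have $d=0$.

\subsection{Ideal protocols}

The \emph{ideal pulse} of area $\tau\in\R$ is the rotation
$$
P_\tau(x,y,z)=(x,\;y\cos\kappa\tau-z\sin\kappa\tau,\;y\sin\kappa\tau+z\cos\kappa\tau).
$$
The \emph{relaxation} $R_t$ of duration $t\geq0$ is the flow of \eqref{E:dynamics} with $u=0$:
$$
x+iy\mapsto e^{(-\Gamma+i\omega)t}(x+iy),\qquad z\mapsto 1-e^{-\gamma_1t}(1-z).
$$
An \emph{ideal experiment} is any finite composition of such maps, applied to $\vin$. An \emph{ideal protocol} is a list of $m$ ideal experiments. Its areas and durations are fixed in advance and may depend on $\Theta$. The $m$ probabilities define a map $F_0:\Theta\to[0,1]^m$, and the protocol \emph{identifies} $\Theta$ if $F_0$ is injective.

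The \emph{saturated implementation} at amplitude $\umax=1/\eps$ replaces each $P_\tau$ by the control $u=\operatorname{sign}(\tau)\,\umax$, applied during a time $\eps|\tau|$. We write $F_\eps$ for the resulting probabilities.

\subsection{Main results}

\begin{theorem}\label{T:ideal}
Under Assumption~\ref{A:box}, the smallest number of experiments in an ideal protocol that identifies $\Theta$ is $4+d$. It is attained by a protocol for which $F_0$ is an injective immersion.
\end{theorem}

This also determines how far the asymptotic guarantee of \cite[Theorem~2.7]{ABS} can be extended. Suppose that each experiment of a saturated implementation is repeated $n$ times. We call an estimator \emph{consistent} if, for every $\theta\in\Theta$, it converges to $\theta$ in probability as $n,\umax\to\infty$, with no relation imposed between $n$ and $\umax$. The estimator may use the values of $n$ and $\umax$.

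\begin{corollary}\label{C:estimation}
Under Assumption~\ref{A:box}, the saturated implementation of an ideal protocol with fewer than $4+d$ experiments admits no consistent estimator. With $4+d$ experiments, there are a protocol and an estimator such that, at each fixed $\theta\in\Theta$,
$$
|\hat\theta-\theta|=O_{\mathbb P}\left(\frac1{\sqrt n}+\frac1{\umax}\right).
$$
\end{corollary}

The second theorem concerns controls that do not imitate ideal pulses.

\begin{theorem}\label{T:shaped}
Under Assumption~\ref{A:box}, suppose that $I_\kappa$ is bounded; $I_\omega=(0,\infty)$ is allowed. For all $\umax>0$ and $t_{\max}>0$, there are four controls of amplitude at most $\umax$ and duration at most $t_{\max}$ whose exact outcome probabilities define a diffeomorphism from $\Theta$ onto an open subset of $\R^4$.
\end{theorem}

By invariance of domain, fewer than four experiments cannot suffice in Theorem~\ref{T:shaped}.

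\section{Lower bounds in the ideal pulse regime}\label{S:lower}

Throughout this section we fix an ideal protocol with $m$ experiments and assume that $F_0$ is injective on $\Theta$. Near a point where the differential of $F_0$ has maximal rank, this rank is constant. If it were less than four, the constant rank theorem would give fibers of positive dimension. Hence $m\geq4$, and we can fix $\theta_0\in\Theta$ at which the rank is four.

\subsection{Quasi-periodic structure}

We write $\gamma=(\gamma_1,\gamma_2)$.

\begin{lemma}\label{L:hull}
There are vectors $\btau\in\R^k$ and $\bt\in\R^l$, each with rationally independent entries, and a real-analytic map $G:\R^2\times\R^k\times\R^l\to\R^m$, $2\pi$-periodic in each of its last $k+l$ variables, such that
$$
F_0(\theta)=G(\gamma,\kappa\btau,\omega\bt)
\qquad\text{and}\qquad
G(\gamma,-\alpha,\varphi)=G(\gamma,\alpha,\varphi).
$$
\end{lemma}

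\begin{proof}
The subgroup of $\R$ generated by $1$ and the pulse areas is free of finite rank. Let $\btau$ be a basis. Each pulse angle is then $\boldsymbol n\cdot\kappa\btau$ for some $\boldsymbol n\in\Z^k$, and we replace it by $\boldsymbol n\cdot\alpha$. We treat the precession angles $\omega t$ of the relaxations in the same way, leaving the damping factors unchanged. This defines $\bt$ and $G$.

The map $(x,y,z)\mapsto(-x,-y,z)$ fixes $\vin$ and $p$, commutes with the modified relaxations, and conjugates each pulse to its inverse. Hence $G$ is even in $\alpha$.
\end{proof}

For a phase $s=(\alpha,\varphi)\in\R^k\times\R^l$ and a shift $r\in[0,\infty)^2$, set
$$
\Phi(\theta,s)=G(\gamma,\kappa\btau+\alpha,\omega\bt+\varphi),
\qquad
\theta\oplus r=(\gamma_1,\kappa+r_1,\gamma_2,\omega+r_2).
$$
We say that $r$ \emph{realizes} $s$ if $s\equiv(r_1\btau,r_2\bt)$ modulo $2\pi$. In that case
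\begin{equation}\label{E:shift}
\Phi(\theta,s)=F_0(\theta\oplus r).
\end{equation}
By Kronecker's theorem, for every $R$ the sets $\{r_1\btau:r_1>R\}$ and $\{r_2\bt:r_2>R\}$ are dense modulo $2\pi$.

\begin{proposition}\label{P:five}
If $d\geq1$, then $m\geq5$.
\end{proposition}

\begin{proof}
Suppose that $m=4$. For small $s$, the implicit function theorem gives $\theta(s)$ close to $\theta_0$ with $\Phi(\theta(s),s)=F_0(\theta_0)$. Arbitrarily small phases $s$ are realized by arbitrarily large shifts $r$ of an unbounded parameter alone. By \eqref{E:shift}, the point $\theta(s)\oplus r\in\Theta$ is then a second preimage of $F_0(\theta_0)$.
\end{proof}

\subsection{Two unbounded parameters}

With five experiments the image of $F_0$ is locally a hypersurface, and recurrence only produces nearby sheets, which might be disjoint. We show that if the sheets never cross, then one of the two groups of phases does not move them at all.

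\begin{proposition}\label{P:six}
If $d=2$, then $m\geq6$.
\end{proposition}

\begin{proof}
Suppose that $m=5$. Write $\Phi=(\bar\Phi,\Phi^5)\in\R^4\times\R$, ordering the experiments so that $\partial_\theta\bar\Phi(\theta_0,0)$ is invertible. The map $(\theta,s)\mapsto(\bar\Phi(\theta,s),s)$ has a local inverse $(y,s)\mapsto(\vartheta(y,s),s)$. It is defined on a product $Y\times S$ of open balls, with $S$ centered at $0$. We take the balls so small that $\vartheta$ has values in a subset of $\Theta$ of diameter less than $1$. Setting $\psi(y,s)=\Phi^5(\vartheta(y,s),s)$, we get from \eqref{E:shift}
\begin{equation}\label{E:sheet}
F_0(\vartheta(y,s)\oplus r)=(y,\psi(y,s))\qquad\text{whenever $r$ realizes $s\in S$.}
\end{equation}
The point $\vartheta(y,s)\oplus r$ belongs to $\Theta$ because $d=2$.

\smallskip
\emph{Step 1: the graphs of the functions $\psi(\cdot,s)$ do not cross.} We claim that
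\begin{equation}\label{E:order}
\big(\psi(y,s)-\psi(y,s')\big)\big(\psi(y',s)-\psi(y',s')\big)\geq0
\qquad\text{for all }y,y'\in Y,\ s,s'\in S.
\end{equation}
Suppose that the product is negative. It stays negative under small changes of $s$ and $s'$, so we may assume that they are realized by shifts $r,r'$ with $|r-r'|>1$. Since $Y$ is connected, $\psi(y'',s)=\psi(y'',s')$ for some $y''\in Y$. The points $\vartheta(y'',s)\oplus r$ and $\vartheta(y'',s')\oplus r'$ are distinct, and they have the same image by \eqref{E:sheet}. This proves \eqref{E:order}.

Take $s=0$ and $s'=hw$ in \eqref{E:order}, divide by $h^2$ and let $h\to0$. We obtain
$$
\big(\nabla_s\psi(y,0)\cdot w\big)\big(\nabla_s\psi(y',0)\cdot w\big)\geq0
\qquad\text{for all }w\in\R^{k+l}.
$$
Hence $\nabla_s\psi(y,0)$ and $\nabla_s\psi(y',0)$ are linearly dependent, since otherwise some $w$ would give the two factors the values $1$ and $-1$.

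\smallskip
\emph{Step 2: analytic continuation.} Define an analytic periodic map $H=(H_1,H_2)$, with the same domain as $G$ and with values in $\R^k\times\R^l$, by
\begin{equation}\label{E:defH}
H\cdot w=\det\big(\partial_{\gamma_1}G,\ \btau\cdot\partial_\alpha G,\ \partial_{\gamma_2}G,\ \bt\cdot\partial_\varphi G,\ w\cdot\partial_{(\alpha,\varphi)}G\big).
\end{equation}
At the point $(\gamma,\kappa\btau+\alpha,\omega\bt+\varphi)$, the matrix in \eqref{E:defH} is $(\partial_\theta\Phi,\,w\cdot\partial_s\Phi)$. Let $\theta=\vartheta(y,s)$. Using $\Phi^5=\psi(\bar\Phi,s)$, we subtract from the last row the combination of the first four rows with coefficients $\partial_y\psi$. This gives
\begin{equation}\label{E:Hpsi}
H(\gamma,\kappa\btau+\alpha,\omega\bt+\varphi)=\det\big(\partial_\theta\bar\Phi(\theta,s)\big)\,\nabla_s\psi(y,s),
\end{equation}
and the determinant on the right does not vanish.

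By Step 1, the vectors $H(\gamma,\kappa\btau,\omega\bt)$ and $H(\gamma',\kappa'\btau,\omega'\bt)$ are dependent for all $\theta,\theta'$ in the open set $\vartheta(Y,0)$. Their $2\times2$ minors are analytic in $(\theta,\theta')\in\R^4\times\R^4$, so they vanish identically. The points $(\kappa\btau,\omega\bt)$ are dense modulo $2\pi$. Therefore any two values of $H$ are dependent: either $H\equiv0$, or the values of $H$ span a line.

\smallskip
\emph{Step 3: symmetry.} Replace $\alpha$ by $-\alpha$ in \eqref{E:defH}. Since $G$ is even in $\alpha$, the second column changes sign, while the first, third and fourth are unchanged. The last column changes sign if $w\in\R^k\times\{0\}$, and is unchanged if $w\in\{0\}\times\R^l$. Thus
$$
H(\gamma,-\alpha,\varphi)=(H_1,-H_2)(\gamma,\alpha,\varphi).
$$
A line that is invariant under $(w_1,w_2)\mapsto(w_1,-w_2)$ lies in one of the two factors. Consequently $H_1\equiv0$ or $H_2\equiv0$.

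\smallskip
\emph{Step 4: a collision.} Suppose that $H_1\equiv0$. By \eqref{E:Hpsi}, $\psi$ does not depend on $\alpha$ on $Y\times S$. Choose a shift $r=(r_1,0)$ with $r_1>1$ that realizes a phase $s=(\alpha,0)\in S$. For any $y\in Y$, the points $\vartheta(y,s)\oplus r$ and $\vartheta(y,0)$ are distinct, and they have the same image by \eqref{E:sheet}. If $H_2\equiv0$, the same argument applies with $r=(0,r_2)$. In both cases $F_0$ is not injective.
\end{proof}

\begin{remark}
The dynamics entered only through Lemma~\ref{L:hull}. Its proof is unchanged if pulses may rotate about any known equatorial axis, if known rotations about the $z$-axis are allowed, and if each experiment starts from any known point of the $z$-axis. These additional resources therefore do not lower the count $4+d$.
\end{remark}

\begin{remark}
The disambiguation procedure of \cite[Section~5]{ABS} compares cosines at two rationally independent times $t,t'$. For integers $j,j'$, the two frequencies $\pi(j/t\pm j'/t')$ have equal cosines at all multiples of $t$ and at all multiples of $t'$. Two such times therefore separate the candidates only outside a countable set of true values. This is harmless for a fixed parameter and random times, but it rules out injectivity on a half-line.
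\end{remark}

\section{An optimal protocol in the ideal pulse regime}\label{S:upper}

A single construction covers all values of $d$. We call a pair $(a,b)$ of positive numbers \emph{adapted} to an interval $I\subset(0,\infty)$ in either of the following cases:
\begin{itemize}
\item $I$ is unbounded and $a/b$ is irrational;
\item $I$ is bounded and $a=b<\pi/\sup I$.
\end{itemize}
The next lemma is the incommensurate version of an observation in \cite[Section~3.1]{CuytLee}.

\begin{lemma}\label{L:cosines}
Let $(a,b)$ be adapted to $I$. Then $\sin\zeta a$ and $\sin\zeta b$ have no common zero $\zeta\in I$, and
$\zeta\mapsto(\cos\zeta a,\cos\zeta b,\cos\zeta(a+b))$ is an injective immersion on $I$.
\end{lemma}

\begin{proof}
The bounded case is clear. In the unbounded case, a common zero would make $a/b$ rational, so the map is an immersion. The three cosines determine the product $\sin\zeta a\,\sin\zeta b$, and hence the pair $(e^{i\zeta a},e^{i\zeta b})$ up to simultaneous conjugation. If $\zeta,\zeta'$ have the same image, then for one choice of sign both $(\zeta\pm\zeta')a$ and $(\zeta\pm\zeta')b$ lie in $2\pi\Z$. This forces $\zeta\pm\zeta'=0$, so $\zeta=\zeta'$.
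\end{proof}

We fix areas $(\tau,\sigma)$ adapted to $I_\kappa$, delays $(a,b)$ adapted to $I_\omega$, and a time $0<t_0<(\log2)/\gmax_1$. We write $(t_1,t_2,t_3)=(a,b,a+b)$. For an integer $N$ to be chosen later, let
$$
D_{\tau,t}=P_{-\tau}\circ R_t\circ P_\tau\circ R_{Nt}.
$$
The protocol consists of the sequences
\begin{equation}\label{E:protocol}
P_\tau\circ R_{t_0},\qquad P_\sigma\circ R_{t_0},\qquad P_{\tau+\sigma}\circ R_{t_0},\qquad
D_{\sigma,t_j}\circ D_{\tau,t_j}\quad(j=1,2,3).
\end{equation}
We denote their final $z$-coordinates by $z_1,\dots,z_6$. The first two sequences coincide when $I_\kappa$ is bounded, and the fourth and fifth coincide when $I_\omega$ is bounded. Hence \eqref{E:protocol} contains $4+d$ distinct experiments.

\subsection[Relaxation rate and control strength]{Recovery of $\gamma_1$ and $\kappa$}

\begin{lemma}\label{L:first}
The vector $(z_1,z_2,z_3)$ depends only on $(\gamma_1,\kappa)$, and it is an injective immersion of $(\gmin_1,\gmax_1)\times I_\kappa$.
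\end{lemma}

\begin{proof}
Let $\rho=2e^{-\gamma_1t_0}-1>0$. Then
$(z_1,z_2,z_3)=-\rho\,(\cos\kappa\tau,\cos\kappa\sigma,\cos\kappa(\tau+\sigma))$, so that
$$
\begin{pmatrix}0&z_1&z_3\\z_1&0&z_2\\z_3&z_2&0\end{pmatrix}=\rho\,(\id-\mathcal G).
$$
Here $\mathcal G$ is the Gram matrix of the three planar unit vectors with angles $0$, $\kappa\tau$ and $\kappa(\tau+\sigma)$. It is positive semidefinite and singular, so $\rho$ is the largest eigenvalue of the left-hand side. Thus $\gamma_1$ and the three cosines are locally Lipschitz functions of $(z_1,z_2,z_3)$. Lemma~\ref{L:cosines} now gives injectivity, as well as a local lower Lipschitz bound, which implies the immersion property.
\end{proof}

\subsection[Dephasing rate and frequency]{Recovery of $\gamma_2$ and $\omega$}

We first show that three damped cosines determine the damping rate, uniformly in the frequency. Set $c_j=\cos\omega t_j$ and $q_j=e^{-\Gamma t_j}c_j$. Primes refer to a second pair $(\Gamma',\omega')$, and we let
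$$
\Delta=|\Gamma-\Gamma'|+\max_j|c_j-c_j'|.
$$

\begin{lemma}\label{L:damped}
For every compact interval $J\subset(0,\infty)$ there is $C_0$ such that $\Delta\leq C_0\max_j|q_j-q_j'|$ for all $\Gamma,\Gamma'\in J$ and all $\omega,\omega'\in\R$.
\end{lemma}

\begin{proof}
Consider the symmetric matrix
$$
M(\Gamma,q)=\begin{pmatrix}e^{-2\Gamma a}-q_1^2&q_1q_2-q_3\\q_1q_2-q_3&e^{-2\Gamma b}-q_2^2\end{pmatrix}.
$$
When $q$ is generated by $(\Gamma,\omega)$, it equals $ww^\top$ with $w=(e^{-\Gamma a}\sin\omega a,\,e^{-\Gamma b}\sin\omega b)^\top$. Hence both $M(\Gamma,q)$ and $M(\Gamma',q')$ have smallest eigenvalue $0$. Assume that $\Gamma\leq\Gamma'$. With constants $c,C>0$ depending only on $J,a,b$, we have
$$
M(\Gamma,q)-M(\Gamma',q)\succeq c\,(\Gamma'-\Gamma)\,\id,
\qquad
\|M(\Gamma',q)-M(\Gamma',q')\|\leq C\max_j|q_j-q_j'|.
$$
Comparing smallest eigenvalues gives $c\,(\Gamma'-\Gamma)\leq C\max_j|q_j-q'_j|$. The bound on $|c_j-c'_j|$ follows from $c_j=e^{\Gamma t_j}q_j$.
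\end{proof}

It remains to extract the $q_j$ from experiments. The Ramsey sequence $P_{-\tau}\circ R_{t_j}\circ P_\tau$ measures $q_j$ with contrast $\sin^2\kappa\tau$, which has zeros when $I_\kappa$ is unbounded. This is why \eqref{E:protocol} chains two such sequences with different areas. The first waiting time makes their contributions have the same sign. The second one damps the interference between them, thanks to the strict inequality $\Gamma>\gamma_1/2$.

\begin{proposition}\label{P:second}
There is an integer $N$ such that, for every $(\gamma_1,\kappa)\in(\gmin_1,\gmax_1)\times I_\kappa$, the map $(\gamma_2,\omega)\mapsto(z_4,z_5,z_6)$ is an injective immersion of $(\gmin_2,\gmax_2)\times I_\omega$.
\end{proposition}

\begin{proof}
Fix $(\gamma_1,\kappa)$ and $t\in\{t_1,t_2,t_3\}$, and write
$$
\alpha=\kappa\tau,\quad \beta=\kappa\sigma,\quad g=e^{-\gamma_1t},\quad \eta=g^N,\quad
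q+ir=e^{(-\Gamma+i\omega)t},\quad q_{(N)}+ir_{(N)}=(q+ir)^N.
$$
We take $N$ so large that $\eta\leq1/10$ for all admissible $\gamma_1$ and $t$.

\smallskip
\emph{Step 1: the output.} A direct computation shows that $P_{-\tau}\circ R_t\circ P_\tau$ sends $(x,y,z)$ to a vector whose last coordinate is
\begin{equation}\label{E:ramsey}
(1-g)\cos\alpha+(q\sin^2\alpha+g\cos^2\alpha)\,z+\sin\alpha\,\big((g-q)\,y\cos\alpha-rx\big).
\end{equation}
The initial relaxation $R_{Nt}$ produces $(0,0,z_*)$ with $z_*=1-2\eta$. After the first Ramsey sequence, the transverse part of the state is
$$
x+iy=(z_*r+iB)\sin\alpha,\qquad B=1-g+z_*(g-q)\cos\alpha.
$$
The second relaxation $R_{Nt}$ multiplies it by $q_{(N)}+ir_{(N)}$, and brings the last coordinate to
$$
Z(q)=1-\eta+\eta\big[(1-g)\cos\alpha+z_*(q\sin^2\alpha+g\cos^2\alpha)\big].
$$
Applying \eqref{E:ramsey} with $\beta$ in place of $\alpha$, we find that the output is
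\begin{equation}\label{E:output}
f(q)+X\sin\alpha\sin\beta,
\end{equation}
where
\begin{align*}
f(q)&=(1-g)\cos\beta+(q\sin^2\beta+g\cos^2\beta)\,Z(q),\\
X&=q_{(N)}\big[(g-q)B\cos\beta-z_*r^2\big]+r\,r_{(N)}\big[z_*(g-q)\cos\beta+B\big].
\end{align*}

\smallskip
\emph{Step 2: the main term is increasing.} The coefficients of the polynomial $f$ do not depend on $(\gamma_2,\omega)$, and
$$
f'(q)=\sin^2\beta\,\big[Z(q)+\eta z_*(q-g)\sin^2\alpha\big]+\eta gz_*\sin^2\alpha.
$$
For $|q|\leq1$ we have $Z(q)\geq1-3\eta$, so the bracket is at least $1-5\eta\geq1/2$. Also $z_*\geq1/2$. Therefore
\begin{equation}\label{E:contrast}
f'(q)\geq\mu:=\tfrac12\big(\sin^2\beta+\eta g\sin^2\alpha\big)\geq\sqrt{\eta g}\;|\sin\alpha\sin\beta|,
\end{equation}
and $\mu>0$ by Lemma~\ref{L:cosines}.

\smallskip
\emph{Step 3: the interference term is small.} Let $c=\cos\omega t$ and let $T_N$ be the $N$-th Chebyshev polynomial. We have $q=e^{-\Gamma t}c$, $r^2=e^{-2\Gamma t}(1-c^2)$, and
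$$
q_{(N)}=e^{-N\Gamma t}\,T_N(c),\qquad
r\,r_{(N)}=\tfrac12e^{-(N+1)\Gamma t}\big(T_{N-1}(c)-T_{N+1}(c)\big).
$$
Thus $X$ is a smooth function of $(\Gamma,c)$. Recall that $|T_N|\leq1$ and $|T_N'|\leq N^2$ on $[-1,1]$. Since $\Gamma\geq\gamma_1/2+2\gmin_2$, we obtain
$$
|\partial_\Gamma X|+|\partial_cX|\leq CN^2e^{-N\Gamma t}\leq CN^2\sqrt\eta\;e^{-2N\gmin_2t},
$$
with $C$ independent of $N$, $\gamma_1$ and $\kappa$. We combine this with \eqref{E:contrast} and with $g\geq e^{-\gmax_1t_3}$. For two pairs $(\Gamma,\omega)$ and $(\Gamma',\omega')$, it follows that
\begin{equation}\label{E:cross}
|\sin\alpha\sin\beta|\;|X-X'|\leq\mu\,\delta_N\,\Delta,
\end{equation}
where $\delta_N\to0$ as $N\to\infty$, and $\delta_N$ does not depend on $\gamma_1$, $\kappa$ or the choice of $t$.

\smallskip
\emph{Step 4: conclusion.} Let $\mu_j$ be the value of $\mu$ for $t=t_j$. By \eqref{E:output}, \eqref{E:contrast} and \eqref{E:cross},
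$$
|q_j-q_j'|\leq\frac{|z_{3+j}-z_{3+j}'|}{\mu_j}+\delta_N\Delta.
$$
Let $C_0$ be given by Lemma~\ref{L:damped} for an interval containing all admissible values of $\Gamma$, and choose $N$ with $C_0\delta_N\leq1/2$. Then
$$
\Delta\leq2C_0\max_j\frac{|z_{3+j}-z_{3+j}'|}{\mu_j}.
$$
The map $(\gamma_2,\omega)\mapsto(\Gamma,c_1,c_2,c_3)$ is an injective immersion by Lemma~\ref{L:cosines}, and this inequality transfers both properties to $(z_4,z_5,z_6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ideal}]
The bound $m\geq4+d$ was proved in Section~\ref{S:lower}. For the protocol \eqref{E:protocol}, Lemma~\ref{L:first} recovers $(\gamma_1,\kappa)$, and Proposition~\ref{P:second} then recovers $(\gamma_2,\omega)$. The differential is block triangular with injective diagonal blocks, so it is injective. Removing the repeated experiments leaves $4+d$ of them.
\end{proof}

\begin{remark}
When $I_\kappa$ is bounded, a simpler protocol with five experiments works without any bound on $\gamma_1$, $\gamma_2$ or $\omega$. As in \cite{ABS}, read $\gamma_1$ from a relaxation and $\kappa$ from one pulse of area $0<\tau<\pi/\sup I_\kappa$. Then use $P_{-\tau}\circ R_t\circ P_\tau$ for $t=a,b,a+b$, with $a/b$ irrational. Formula \eqref{E:ramsey} gives $q_1,q_2,q_3$, and Lemmas~\ref{L:damped} and~\ref{L:cosines} give $\Gamma$ and $\omega$. The protocol of \cite{ABS} corresponds to the degenerate choice $a=b$.
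\end{remark}

\section{Finite-amplitude pulses: saturated and shaped controls}\label{S:bounded}

\subsection{Saturated pulses}

\begin{proof}[Proof of Corollary~\ref{C:estimation}]
After rescaling time by $\eps$, a saturated pulse is the flow, over the fixed time $|\tau|$, of a vector field that is affine in $\eps$ and generates $P_\tau$ at $\eps=0$. Hence $F_\eps(\theta)=F_0(\theta)+O(\eps)$ at each $\theta$.

With fewer than $4+d$ experiments, there are $\theta\neq\theta'$ with $F_0(\theta)=F_0(\theta')$. The total variation distance between the two laws of the data is at most $n\sum_j|F^j_\eps(\theta)-F_\eps^j(\theta')|=O(n\eps)$. It tends to zero along $\umax=n^2$, so no estimator converges at both points.

Now take the protocol \eqref{E:protocol}, and let $\delta=n^{-1/2}+\eps$. The empirical frequencies satisfy $|\hat p-F_0(\theta)|=O_{\mathbb P}(\delta)$. Exhaust $\Theta$ by compact boxes $\Theta_1\subset\Theta_2\subset\cdots$. Let $\hat\jmath$ be the first index such that $\operatorname{dist}(\hat p,F_0(\Theta_{\hat\jmath}))\leq\sqrt\delta$, and let $\hat\theta$ minimize $|F_0-\hat p|$ over $\Theta_{\hat\jmath}$. If there is no such index, $\hat\theta$ is arbitrary.

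Let $j$ be the first index with $\theta\in\Theta_j$. By injectivity, $F_0(\theta)$ is at positive distance from the images of the earlier boxes. Thus $\hat\jmath=j$ with probability tending to one. An injective immersion is bi-Lipschitz on compact sets, so on this event
$$
|\hat\theta-\theta|\leq C|F_0(\hat\theta)-F_0(\theta)|\leq2C|\hat p-F_0(\theta)|.\qedhere
$$
\end{proof}

\subsection{Shaped pulses}

The proof of Proposition~\ref{P:five} rests on recurrence in $\omega$. Suitably shaped pulses can have a response that does not oscillate in the frequency, as has been known since Rosen and Zener \cite{RosenZener}. We use exponential pulses, whose weak-field response is a Lorentzian. The difficulty is to control the effects of truncation and of nonlinearity uniformly up to $\omega=\infty$.

Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. For $T>0$, consider on $[0,T+1]$ the four controls
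$$
w_0=0,\qquad w_j(t)=e^{-jt}\chi(t-T)\quad(j=1,2,3).
$$
In this subsection $z_j$ denotes the final $z$-coordinate under $w_j$. In particular $z_0=1-2e^{-\gamma_1(T+1)}$. We treat $\gamma_1$ and $\Gamma$ as independent variables, and set
$$
K=\kappa^2,\qquad\nu=\frac1{1+\omega^2}.
$$
Each $z_j$ is an entire function of $(\gamma_1,\kappa,\Gamma,\omega)$ and equals $z_0$ at $\kappa=0$. The changes of variables $(x,y)\mapsto(-x,-y)$ and $x\mapsto-x$ in \eqref{E:dynamics} show that it is even in $\kappa$ and in $\omega$. We can therefore write
\begin{equation}\label{E:defQ}
z_j-z_0=K\nu\,Q_j(\gamma_1,K,\Gamma,\nu),\qquad j=1,2,3,
\end{equation}
with $Q_j$ smooth for $\nu\in(0,1]$.

\begin{lemma}\label{L:infinity}
For fixed $T$, each $Q_j$ extends to a $C^2$ function on $[0,1]^4$, and $|\partial_KQ_j|\leq C\nu$ there.
\end{lemma}

\begin{proof}
We use a high-frequency expansion of the kind familiar from adiabatic theory (see, e.g., \cite{Nenciu}). Write $w=w_j$, and let $(\xi,\eta,\zeta)$ solve the adjoint system
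\begin{equation}\label{E:adjoint}
\dot\xi=\Gamma\xi-\omega\eta,\qquad
\dot\eta=\omega\xi+\Gamma\eta-\kappa w\zeta,\qquad
\dot\zeta=\gamma_1\zeta+\kappa w\eta,
\end{equation}
with value $(0,0,1)$ at time $T+1$. The derivative of $\xi x+\eta y+\zeta z$ is $\gamma_1\zeta$, so
\begin{equation}\label{E:duality}
z_j=-\zeta(0)+\gamma_1\int_0^{T+1}\zeta\diff t.
\end{equation}
Starting from $\eta_0=0$, define recursively for $n\geq0$
$$
\dot\zeta_n=\gamma_1\zeta_n+Kw\eta_n,\qquad
\xi_n=\dot\eta_n-\Gamma\eta_n+w\zeta_n,\qquad
\eta_{n+1}=\Gamma\xi_n-\dot\xi_n,
$$
with $\zeta_0(T+1)=1$ and $\zeta_n(T+1)=0$ for $n\geq1$. These functions are smooth in $t$ and entire in $(\gamma_1,K,\Gamma)$. By induction, $\xi_n$ and $\eta_n$ vanish near $T+1$. For $n\geq1$, the function $\zeta_n$ is divisible by $K$. Moreover $\eta_1$ does not depend on $K$, and hence neither does $\zeta_1/K$.

The finite sum
$$
\sum_{n=0}^4\omega^{-2n}\big(\kappa\,\omega^{-1}\xi_n,\ \kappa\eta_n,\ \zeta_n\big)
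$$
has the correct terminal value. It satisfies the last two equations of \eqref{E:adjoint} exactly, and the first one up to the error $-\kappa\eta_5\,\omega^{-9}$. Let $(\gamma_1,\kappa,\Gamma)$ range over a bounded subset of $\mathbb C^3$, and let $\re\omega\geq1$ and $|\operatorname{Im}\omega|\leq1$. The real part of $\omega$ enters \eqref{E:adjoint} through a real skew-symmetric matrix, so the propagator is uniformly bounded on this set. Duhamel's formula and \eqref{E:duality} give
$$
z_j-z_0=K\sum_{n=1}^4b_n(\gamma_1,K,\Gamma)\,\omega^{-2n}+O(|\omega|^{-9}),
$$
where the $b_n$ are entire and $b_1$ does not depend on $K$.

The remainder is holomorphic in $(\gamma_1,K,\Gamma,\omega)$ and vanishes at $K=0$. By Cauchy's estimates, its quotient by $K$ and every partial derivative of this quotient are $O(\omega^{-9})$ as $\omega\to+\infty$. Division by $\nu$ costs a factor $O(\omega^2)$, and each derivative
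\begin{equation}\label{E:dnu}
\partial_\nu=-\frac{(1+\omega^2)^2}{2\omega}\,\partial_\omega
\end{equation}
costs a factor $O(\omega^3)$. The contribution of the remainder to $Q_j$ therefore tends to zero as $\nu\to0$, together with its derivatives of order at most two. The other terms are smooth at $\nu=0$, since $\omega^{-2}=\nu/(1-\nu)$. Hence $Q_j$ is $C^2$ and equals $b_1$ at $\nu=0$. The $C^1$ function $\partial_KQ_j$ thus vanishes at $\nu=0$, which gives the bound.
\end{proof}

\begin{lemma}\label{L:lorentz}
As $T\to\infty$, the function $Q_j(0,0,\Gamma,\nu)$ converges in $C^1([0,1]^2)$ to
$$
Q_j^\infty(\Gamma,\nu)=\frac{j+\Gamma}{2j\,\big(1+((j+\Gamma)^2-1)\nu\big)}.
$$
\end{lemma}

\begin{proof}
For $\gamma_1=0$ we have $z(t)=-1+O(\kappa^2)$ and
$$
y(t)=\kappa\int_0^te^{-\Gamma s}\cos(\omega s)\,w_j(t-s)\diff s+O(\kappa^3).
$$
Let $\lambda=\Gamma+i\omega$, and extend $w_j$ by zero after $T+1$. Integrating $\dot z=\kappa w_jy$ gives
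$$
Q_j(0,0,\Gamma,\nu)=\frac1\nu\re\int_0^\infty e^{-\lambda s}A_j(s)\diff s,
\qquad
A_j(s)=\int_0^\infty w_j(t)\,w_j(t+s)\diff t.
$$
For the untruncated pulse $e^{-jt}$, the autocorrelation is $e^{-js}/(2j)$ and the same formula gives $Q_j^\infty$.

Let $E(s)=A_j(s)-e^{-js}/(2j)$. The difference $w_j(t)-e^{-jt}$ vanishes for $t\leq T$. Together with each of its derivatives, it is therefore $O(e^{-(T+t)/2})$. It follows that
$$
|E^{(n)}(s)|\leq Ce^{-(T+s)/2}\qquad(0\leq n\leq6),
$$
with $C$ independent of $T$. We must show that $\nu^{-1}\re\int_0^\infty e^{-\lambda s}E(s)\diff s$ tends to zero in $C^1$.

For $\omega\leq1$ we differentiate under the integral, using $|\partial\cos(\omega s)/\partial(\omega^2)|\leq s^2/2$. For $\omega\geq1$ we integrate by parts:
$$
\int_0^\infty e^{-\lambda s}E(s)\diff s=\sum_{n=0}^5\frac{E^{(n)}(0)}{\lambda^{n+1}}+\frac1{\lambda^6}\int_0^\infty e^{-\lambda s}E^{(6)}(s)\diff s.
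$$
Each $\re\lambda^{-n-1}$ is an even analytic function of $1/\omega$ that vanishes at $1/\omega=0$. Hence $\nu^{-1}\re\lambda^{-n-1}$ is smooth for $(\Gamma,\nu)\in[0,1]\times[0,1/2]$. The last term and its first derivatives in $(\Gamma,\omega)$ are $O(e^{-T/2}\omega^{-6})$, which absorbs the factors coming from $\nu^{-1}$ and from \eqref{E:dnu}. The $C^1$ norm is therefore $O(e^{-T/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:shaped}]
The value $z_0$ determines $\gamma_1$. By \eqref{E:defQ}, wherever $K$, $\nu$ and the $Q_j$ are positive, the data also determine
$$
\Psi=\left(\frac{Q_1}{Q_2},\ 8\,\frac{Q_1}{Q_2}-3\,\frac{Q_1}{Q_3}\right)
\qquad\text{and}\qquad
\Lambda=\log K+\log\nu+\log Q_1.
$$

\emph{Step 1: the ratios.} At $\Gamma=0$, the limit functions are positive and satisfy
$$
\frac{Q_1^\infty}{Q_2^\infty}=1+3\nu,\quad
\frac{Q_1^\infty}{Q_3^\infty}=1+8\nu,\quad
\partial_\Gamma\frac{Q_1^\infty}{Q_2^\infty}=\frac12+\frac{7\nu}2-6\nu^2,\quad
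\partial_\Gamma\frac{Q_1^\infty}{Q_3^\infty}=\frac23+\frac{28\nu}3-16\nu^2.
$$
The corresponding Jacobian of $\Psi$ with respect to $(\nu,\Gamma)$ is
$$
\begin{pmatrix}3&\frac12+\frac72\nu-6\nu^2\\[1mm]0&2\end{pmatrix}.
$$
For $\nu\in[0,1]$ these matrices lie on a compact segment of invertible matrices. Fix a compact convex neighborhood $\mathcal U$ of this segment that still consists of invertible matrices.

We first choose $T$ large by Lemma~\ref{L:lorentz}, and then $\delta\in(0,1)$ small by Lemma~\ref{L:infinity}, so that the following holds for all $(\gamma_1,K,\Gamma,\nu)\in[0,\delta]^3\times[0,1]$: the $Q_j$ are bounded below by a positive constant, and $\partial_{(\nu,\Gamma)}\Psi\in\mathcal U$. Averages of this Jacobian along segments also belong to $\mathcal U$. Therefore
\begin{equation}\label{E:lip}
|\nu-\nu'|+|\Gamma-\Gamma'|\leq C\,|\Psi(\gamma_1,K,\Gamma,\nu)-\Psi(\gamma_1,K,\Gamma',\nu')|.
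\end{equation}
In addition, $|\partial_K\Psi|\leq C\nu$ and $\log Q_1$ is Lipschitz. All these constants remain valid when $\delta$ is decreased.

\smallskip
\emph{Step 2: the amplitude.} Take two points of this set with the same $\gamma_1$, with $K,K'>0$ and with $0<\nu'\leq\nu$. Let $(\Psi,\Lambda)$ and $(\Psi',\Lambda')$ be their data. By \eqref{E:lip} and the bound on $\partial_K\Psi$,
\begin{equation}\label{E:nu}
|\nu-\nu'|+|\Gamma-\Gamma'|\leq C|\Psi-\Psi'|+C\nu'|K-K'|.
\end{equation}
We have $|\log\nu-\log\nu'|\leq|\nu-\nu'|/\nu'$. The definition of $\Lambda$ and \eqref{E:nu} then give
$$
\frac{|K-K'|}\delta\leq|\log K-\log K'|\leq|\Lambda-\Lambda'|+\frac{C'}{\nu'}|\Psi-\Psi'|+C'|K-K'|.
$$
We decrease $\delta$ so that $C'\delta\leq1/2$, and absorb the last term. Together with \eqref{E:nu}, this shows that for fixed $\gamma_1$ the map $(K,\Gamma,\nu)\mapsto(\Psi,\Lambda)$ is injective and satisfies a local lower Lipschitz bound. Consequently $(z_0,z_1,z_2,z_3)$ is an injective local diffeomorphism on the set where $\gamma_1,\Gamma\in(0,\delta)$, $\kappa\in(0,\sqrt\delta)$ and $\omega>0$.

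\smallskip
\emph{Step 3: scaling.} Apply the controls $u_j(t)=\umax\,w_j(t/s)$ on $[0,s(T+1)]$, for $j=0,\dots,3$. Their outputs are those of the $w_j$ at the parameters $(s\gamma_1,\,s\umax\kappa,\,s\Gamma,\,s\omega)$. The parameters $\gamma_1$, $\kappa$ and $\Gamma$ are bounded on $\Theta$. For small $s>0$, the rescaled parameters therefore lie in the set of Step 2, and $s(T+1)\leq t_{\max}$.
\end{proof}

\section{Conclusion}

When the decoherence rates lie between known positive bounds, each Hamiltonian parameter without an upper bound costs exactly one more non-adaptive ideal-pulse experiment. The upper bounds on $\kappa$ and $\omega$ assumed in \cite{ABS} are thus necessary for every ideal protocol with four experiments. The bound on $\omega$ can nevertheless be removed with no additional experiment by shaping the pulses, so a finite pulse duration can be a resource for identification as well as a source of bias.

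These results concern identifiability and pointwise convergence. They do not give a precision that is uniform over an unbounded set; for instance, the signals \eqref{E:defQ} decay like $\omega^{-2}$. Three cases are left open. We do not know the minimal number of experiments for bounded controls when $\kappa$ is unbounded, nor for rectangular pulses of a fixed finite amplitude when $\omega$ is unbounded. For ideal pulses on the whole orthant $(0,\infty)^4$, the lower bound of six still applies, but our protocol with six experiments uses the bounds on the rates.

\end{document}
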